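# Sequential PICPIs: Self-Consistent Intervals of Optimal Width $n^{-3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in forecasting is how precisely one can announce a frequency before observing it. Yang, Huang, Hou, Imbens and Jordan (2026) call an interval $I$ a PICPI if it is self-consistent,
$$\mathbb E[Y\mid p(X)\in I]\in I,$$
and they cover most predictions by PICPIs of width about $n^{-1/3}$. We determine how far this width can be reduced when each interval is announced before its outcome and self-consistency is checked on the $n$ realized binary outcomes. The answer is $n^{-3/2}$.

Against any adversary, a forecaster using disjoint intervals can be self-consistent on all but an arbitrarily small fraction of rounds. Its two intervals containing $0$ and $1$ have width $O(1/n)$, all others have width $O(n^{-3/2})$, and its total excess squared loss over a given predictor is $O(n^{1/3})$. We prove that all three orders are optimal. The bound $n^{-3/2}$ is arithmetic in origin and holds already for a fair coin. If each interval must contain the original prediction, the rate $n^{-1/3}$ cannot be improved.

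## 1. Introduction

Probability forecasts have long been judged by comparing them with realized frequencies (Dawid, 1982; Foster and Vohra, 1998). Yang et al. (2026) recently gave this comparison an interval form. For a predictor $p$ of a binary outcome $Y$, a *prediction-interval-conditional prediction interval* (PICPI) is an interval $I$ with
$$\mathbb E[Y\mid p(X)\in I]\in I. \tag{1}$$
Their Theorem 3.2 assumes $n$ i.i.d. observations and a prediction density bounded below. It shows that PICPIs of width $\tilde O(n^{-1/3})$, plus a prediction error term, cover all but a prescribed fraction of the predictions. They also use the empirical form of (1), in which a sample frequency replaces the expectation, both to build intervals and to check them on held-out data.

We study the limits of this tradeoff between width and coverage in its empirical form. A forecaster issues one interval in each of $n$ rounds, before seeing that round's outcome. An interval $I$ passes if
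$$\frac{\sum_t y_t\,\mathbf 1\{I_t=I\}}{\sum_t \mathbf 1\{I_t=I\}}\in I. \tag{2}$$
How narrow can the intervals be if almost all rounds must belong to intervals that pass?

Sampling noise suggests $n^{-1/2}$, and the granularity of a frequency suggests $1/n$. Bounds on sequential calibration error reach neither. A total $\ell_1$ calibration error of order $n^\alpha$ gives width of order $n^{\alpha-1}$ by Markov's inequality, and $\alpha>0.543$ for every forecaster (Dagan et al., 2025). We show that the correct order, away from $0$ and $1$, is $n^{-3/2}$.

Two differences from the setting of Yang et al. should be kept in mind. First, (2) concerns the realized outcomes, so our construction does not certify the population property (1). Second, our forecaster may move its interval slightly away from the original prediction. We show that this freedom is necessary for any improvement on $n^{-1/3}$.

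We make two contributions.

1. We construct a forecaster that attains width $O(n^{-3/2})$, apart from two end intervals of width $O(1/n)$, with no assumption on the data. It loses only $O(n^{1/3})$ in total squared error relative to a given predictor (Theorem 2.2).
2. We prove matching lower bounds for the width (Theorem 3.1), the end intervals (Proposition 3.3), and the displacement from the original prediction (Theorem 3.4).

Section 2 gives the definition and the construction. Section 3 gives the lower bounds. Section 4 discusses earlier work and Section 5 concludes. Complete proofs are in the Supplementary Materials. Throughout, $c$ and $C$ denote positive universal constants whose values may change, and a subscript indicates dependence on a parameter.

## 2. Sequential Definition, Construction, and Guarantee

The horizon $n$ is known. In round $t$, Nature reveals a base prediction $p_t\in[0,1]$, such as $p_t=p(x_t)$. The forecaster then chooses a closed interval $I_t\subseteq[0,1]$, possibly a single point, while Nature chooses $y_t\in\{0,1\}$ without seeing $I_t$. Both players see all past moves and may randomize.

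**Definition 2.1 (Sequential PICPI).** Let $N(I)$ be the number of rounds with $I_t=I$, and let $\bar y(I)$ be the average outcome in those rounds. An announced interval is a *sequential PICPI* if $\bar y(I)\in I$. The number of *uncovered rounds* is
$$U=\sum_I N(I)\,\mathbf 1\{\bar y(I)\notin I\}.$$

Let $v_t$ be the midpoint of $I_t$. When distinct announced intervals are disjoint, $I_t=I$ is equivalent to $v_t\in I$. Definition 2.1 is then exactly (1) for the empirical distribution of $(v_t,y_t)$. We measure accuracy by
$$\mathrm{Reg}=\sum_{t=1}^n\big[(v_t-y_t)^2-(p_t-y_t)^2\big].$$

**Theorem 2.2 (Width $n^{-3/2}$ against any adversary).** *For every $\delta\in(0,1)$ and $n\ge n_\delta$, there are a finite family $\mathcal I$ of pairwise disjoint closed intervals and a randomized forecaster with values in $\mathcal I$ such that:*

1. *(Widths) The two members containing $0$ and $1$ have width at most $C_\delta/n$. Every other member has width at most $C_\delta n^{-3/2}$. All but $C_\delta$ members are single points.*
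2. *(Coverage) $\mathbb E U\le\delta n$ against every strategy of Nature.*
3. *(Accuracy) $\mathbb E\,\mathrm{Reg}_+\le C_\delta n^{1/3}$ against every strategy of Nature.*

*Proof sketch.* By the minimax theorem, we may assume that the forecaster knows the conditional mean $\theta_t$ of $y_t$. It announces a fraction $v$ slightly above $\theta_t$, so the residual $\sum(y_t-v)$ drifts downward. If the residual is negative after a short trial, the fraction is abandoned at little cost. If it is positive, the drift brings it back to zero after a much longer time, and the forecaster stops there. The residual is likely to hit zero exactly when $v$ has a small denominator. Farey fractions supply such values except near finitely many rationals, where we use intervals of positive width. The full proof is in Supplementary Material A.4. ∎

For i.i.d. data with $p^*(x)=\mathbb E[Y\mid X=x]$, part 3 gives
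$$\frac1n\sum_t\mathbb E\big(v_t-p^*(x_t)\big)^2\le\|p-p^*\|_2^2+C_\delta n^{-2/3}.$$
Thus $n^{-1/3}$ plus the prediction error now bounds the error in the *location* of the intervals.

### 2.1. Algorithm for known conditional means

Let $\epsilon$ be a small power of $1/2$, and let $A\ge2$ be a large integer depending only on $\epsilon$. Set
$$J=8\epsilon^{-4},\quad R=8\epsilon^{-2},\quad B=8J\epsilon^{-2},\quad L=8BA^2\epsilon^{-2},\quad \rho=A/\sqrt n .$$
Let $F$ be the set of fractions in $[0,1]$ with denominator at most $B$. We describe the forecaster on rounds with $\theta_t\le1/2$. A second copy, reflected by $z\mapsto1-z$, handles the other rounds.

Apart from an end interval, each interval is used for a single *run*. A run is specified by a reduced fraction $v=a/q$, an integer $\ell\ge1$, a drift scale $\mu$, and a variance scale $\sigma^2$. Its time scale, trial length and interval are
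$$\kappa=\sigma^2/\mu^2,\qquad m=\lceil\epsilon^2\kappa\rceil,\qquad I=\Big[v,\ v+\frac{\ell-1}{qm}\Big].$$
The intervals come from three sources.

- **Cells.** A dyadic cell $[x,x+\mu)\subseteq[0,1/2)$ is *regular* if $\operatorname{dist}(x,F)\ge R\mu$. Each regular cell owns $J$ runs, with this $\mu$, with $\sigma^2=x$ and $\ell=1$, and with fractions supplied by Lemma 2.5. The cell is *exhausted* when all $J$ runs have ended.
- **Zones.** For $r\in F\cap(0,1/2]$, the zone of $r$ is $[r-\rho,r+\rho]$. It owns $L$ runs with $\mu=2\rho$, $\sigma^2=r(1-r)$ and $\ell=\ell_*:=32BA^2L^2\epsilon^{-4}$. Their fractions are distinct numbers $a/q_*\in(r+3\rho,r+5\rho)$ with $a$ odd, where $q_*$ is the power of two in $[L\sqrt n,2L\sqrt n)$.
- **End interval.** This is $I_0=[0,A/n+g]$, where $g=\sqrt{A/2}/(\epsilon n)$.

> **Algorithm 1 (Sequential PICPI construction, known means).**
>
> **Run.** Let $S$ be the sum of $y_t-v$ over the rounds given to this run, and let $\Lambda=\{0,1/q,\dots,(\ell-1)/q\}$.
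> 1. Take $m$ rounds. If $S\le0$, end the run.
> 2. Otherwise, take rounds until $S\le0$.
> 3. Take at most $m$ more rounds, ending the run as soon as $S\in\Lambda$. If this happens, the run *succeeds*. All other runs *fail*.
>
> **Forecast**$(\theta_t)$.
> 1. If $\theta_t<A/n$, announce $I_0$ and return.
> 2. If $\theta_t$ lies in a zone, select that zone. Otherwise, select the largest regular cell that contains $\theta_t$ and is not exhausted.
> 3. Give the round to the first run of the selected zone or cell that has not ended, and announce its interval.

A successful run has length $\tau\ge m$ and $\bar y(I)=v+S/\tau$ with $S\in\Lambda$. Its interval is therefore a sequential PICPI.

### 2.2. Supporting lemmas

The first lemma controls step 3 of a run, the second controls a whole run, and the third supplies the fractions.

**Lemma 2.3 (Hitting a lattice target).** *Let $v=a/q\in(0,1)$ be reduced, $s^2=v(1-v)$, $1\le\ell\le q$ and $m\ge1$. Let $S_k=x+\sum_{i\le k}(Y_i-v)$, where the $Y_i$ are i.i.d. Bernoulli$(v)$ and $x\in q^{-1}\mathbb Z\cap[-1,1]$. Then*
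$$\mathbb P(S_k\notin\Lambda\text{ for all }0\le k\le m)\le C\frac q{\sqrt m}\min\{s,\ell^{-1/2}\}.$$

**Lemma 2.4 (A single run).** *Let $\epsilon$ be below a universal constant. Suppose that each outcome given to a run has conditional mean in $[v-3\mu,v-\mu]$, and that*
$$\frac{\sigma^2}2\le v(1-v)\le2\sigma^2,\quad \mu\le\epsilon^2\sigma^2,\quad \ell\le q,\quad q\mu\min\Big\{1,\frac1{\sigma\sqrt\ell}\Big\}\le\epsilon^2. \tag{3}$$
*If the run is continued to its end, its length $\tau$ satisfies*
$$\mathbb E\tau\ge c\epsilon\kappa,\qquad \mathbb E\tau^2\le C\kappa^2,\qquad \mathbb E[\tau\,\mathbf 1\{\text{the run fails}\}]\le C\epsilon^2\kappa .$$

**Lemma 2.5 (Supply of fractions).** *For a regular cell $[x,x+\mu)$, put $Q=\epsilon^2/\mu$. The window $(x+2\mu,x+3\mu)$ contains $J$ reduced fractions with denominators in $(Q/2,Q]$. Fractions obtained in this way from different cells are different.*

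The proofs are in Supplementary Materials A.1–A.3.

## 3. Limits of Sequential PICPIs

### 3.1. Width

Our main lower bound uses only fair coin flips, and it allows the announced intervals to overlap.

**Theorem 3.1 (Lower bound for a fair coin).** *There are universal constants $c_0,c>0$ with the following property. Let $p_t=1/2$, let the $y_t$ be i.i.d. Bernoulli$(1/2)$, and let $0\le w\le c_0/n$. If every announced interval that meets $[1/4,3/4]$ has width at most $w$, then*
$$\mathbb E U\ge\frac{cn}{\sqrt{1+n^{3/2}w}}.$$

*Proof sketch.* An interval containing $1/2$ gives a residual with no drift. A fourth-moment inequality shows that any stopping rule then wastes a constant fraction of its rounds. An interval at distance of order $\mu$ from $1/2$ has drift, but contains an attainable frequency only during bursts of about $1+wn/\mu$ consecutive sample sizes. The drift acts within the horizon only if $\mu\gtrsim n^{-1/2}$. The bursts then have length $O(1+n^{3/2}w)$, and the walk can cross between them. The full proof is in Supplementary Material A.6. ∎

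Letting $\delta$ tend to zero slowly in Theorem 2.2, and applying Theorem 3.1 along subsequences, gives a sharp threshold.

**Corollary 3.2.** *Require all announced intervals to have width at most $w_n$, except for two end intervals of width $o(1)$. Then $\mathbb EU=o(n)$ is attainable uniformly over Nature's strategies if and only if $n^{3/2}w_n\to\infty$.*

The obstruction depends on the arithmetic of the bias. For a coin with a known irrational bias and large $n$, Algorithm 1 uses only cells, so it announces only single points. One can therefore be *exactly* calibrated on a fraction $1-o(1)$ of the rounds. Theorem 3.1 with $w=0$ rules this out for a fair coin.

The two wider end intervals are also necessary.

**Proposition 3.3 (End intervals).** *Let $k\ge1$ be an integer. Suppose that distinct announced intervals are always disjoint, and that any announced interval containing $0$ has width less than $k/n$. Then some strategy of Nature forces $\mathbb EU\ge2^{-k-1}(n-k)$.*

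The proof is in Supplementary Material A.7.

### 3.2. Distance from the original prediction

We now take a perfectly accurate predictor with uniformly distributed predictions. This is the most favorable case of the width theorem of Yang et al.

**Theorem 3.4 (Displacement).** *Let the pairs $(p_t,y_t)$ be i.i.d., with $p_t$ uniform on $[0,1]$ and $y_t\mid p_t\sim\mathrm{Bernoulli}(p_t)$. Put $d_t=\max_{z\in I_t}|z-p_t|$. For all large $n$, every forecaster satisfies*
$$\frac{\mathbb EU}n+n^{1/3}\cdot\frac1n\sum_t\mathbb E d_t\ge c .$$

The proof is in Supplementary Material A.8. The theorem has two consequences when $\mathbb EU\le cn/2$.

- If $p_t\in I_t$ for all $t$, then $d_t\le|I_t|$, so the expected average width is $\Omega(n^{-1/3})$. Even sequential adaptation cannot improve the exponent of Yang et al. while the intervals enclose the original predictions.
- If all widths are $o(n^{-1/3})$, then $\mathbb E\,\mathrm{Reg}=\sum_t\mathbb E(v_t-p_t)^2=\Omega(n^{1/3})$ by Cauchy–Schwarz. This matches Theorem 2.2.

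### 3.3. Supporting lemma

Theorems 3.1 and 3.4 use a moment-ratio inequality of classical Burkholder–Gundy type, proved in Supplementary Material A.5.

**Lemma 3.5 (Ratio inequality).** *Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_t|\le1$. Before it is revealed, each $\xi_t$ is assigned to an account or discarded. If $M_i$ and $N_i$ are the sum and the number of terms in account $i$, then, with $0/0=0$,*
$$\mathbb E\sum_i M_i^4/N_i\le16\,\mathbb E\sum_iN_i .$$

## 4. Related Work

**Self-consistent intervals.** Condition (1), its empirical form, and the tradeoff between width and uncovered mass are due to Yang et al. (2026). Their empirical algorithm chooses intervals after seeing the outcomes, and our lower bounds do not concern that choice. Gupta and Ramdas (2022) study interval forecasts in which one of two nearby values is selected after the outcome is seen. Our protocol permits no such selection.

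**Sequential calibration.** Foster and Vohra (1998) showed that calibration is attainable against an adversary. Qiao and Valiant (2021) proved that the $\ell_1$ error exponent exceeds $1/2$, and Dagan et al. (2025) placed it strictly between $0.543$ and $2/3$. Later work on this exponent includes Dai and Fishelson (2026) and the preprints arXiv:2612.20611 and arXiv:2612.31356. Theorem 2.2 is consistent with these lower bounds because the uncovered rounds may carry a large calibration error.

Several of our ingredients come from this literature. The reduction to known conditional means is Hart's (2025) minimax argument. Deliberately biased forecasts and hierarchies of cells appear in Dagan et al. (2025). Closest in spirit, Qiao and Zheng (2024) use biased forecasts to cancel past noise, and obtain polylogarithmic total distance from calibration on fair coins. That distance permits small corrections in hindsight, so it does not meet the lattice obstruction of Theorem 3.1. Preserving the accuracy of a base predictor is the aim of calibeating and online recalibration (Foster and Hart, 2023; Hu, Tian and Yang, 2026).

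**Manipulating tests.** Sandroni (2003) showed that a finite-horizon test passed by the true probabilities can also be passed without knowing them. At our widths, a forecaster who truthfully announces $1/2$ for a fair coin fails (2) with high probability. The main work is therefore in the case of known means.

## 5. Conclusions

For intervals announced in advance and checked against realized frequencies, the optimal width away from $0$ and $1$ has order $n^{-3/2}$. The order $n^{-1/3}$ survives as the unavoidable distance between the intervals and the true probabilities. In particular, the width of an empirically self-consistent interval need not measure statistical uncertainty when the forecaster sees past evaluation outcomes.

Two questions remain. Our $C_\delta$ is a polynomial in $1/\delta$ of large degree, whereas Theorem 3.1 forces only $C_\delta\gtrsim\delta^{-2}$ for small $\delta$. Also, the minimax step does not give an efficient forecaster for unknown conditional means.

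---

# Supplementary Materials

## A. Proofs

### A.1. Proof of Lemma 2.3

We compare expected numbers of visits, a standard random-walk method (Spitzer, 1976). For $k\ge1$ and an integer $j$ with $|j-kv|\le2$,
$$\mathbb P(\mathrm{Bin}(k,v)=j)=(2\pi ks^2)^{-1/2}+O\big((ks^2)^{-3/2}\big), \tag{4}$$
and this probability is at most $C(ks^2)^{-1/2}$. Both statements are trivial for $ks^2<4$. Otherwise they follow from Stirling's formula, since $j(k-j)/k=ks^2+O(1)$ and $k\,\mathrm{KL}(j/k\,\|\,v)\le4/(ks^2)$.

Let $G(x)$ be the expected number of $k\in[0,m]$ with $S_k\in\Lambda$. For $z\in\Lambda$, the event $S_k=z$ requires $kv+z-x\in\mathbb Z$. This holds for exactly one residue $k_z\in\{0,\dots,q-1\}$ modulo $q$. These residues are distinct for distinct $z$, because $\ell\le q$.

Put $e=\min\{\ell,\sqrt\ell/s\}$. The $\ell$ distinct times $k_z$ contribute at most $\min\{\ell,1+C\sqrt\ell/s\}\le Ce$ to $G(x)$.

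For the later times, note that $qs^2=a(q-a)/q\ge1/2$. By (4) and comparison with an integral, the times $k\in[q,m]$ congruent to $k_z$ contribute
$$\Gamma+O\big((qs^2)^{-1/2}\big),\qquad \Gamma=\frac1q\int_0^m\frac{dk}{\sqrt{2\pi ks^2}}=\frac{\sqrt{2m/\pi}}{qs}.$$
Since $\ell(qs^2)^{-1/2}\le Ce$, we obtain $G(x)=\ell\Gamma+O(e)$ uniformly in the starting point.

The strong Markov property gives $G(x)\le\mathbb P(\text{hit }\Lambda\text{ by time }m)\max_{z\in\Lambda}G(z)$. The probability of missing $\Lambda$ is therefore at most $Ce/(\ell\Gamma)$, which is the stated bound. ∎

### A.2. Proof of Lemma 2.4

By (3), $\epsilon^2\kappa\sigma^2\ge\epsilon^{-2}$ and $\sigma^2\le1/2$. Hence
$$m\asymp\epsilon^2\kappa,\qquad \sigma\sqrt m\ge1/\epsilon,\qquad \sigma\sqrt m/\mu\asymp\epsilon\kappa .$$
Each outcome has conditional variance at most $v(1-v)+3\mu\le C\sigma^2$.

Extend the outcome sequence past the end of the run, with means in the same range. From any stopping time, the conditional law of the next $m$ outcomes has relative entropy at most $9m\mu^2/(v(1-v))\le C\epsilon^2$ with respect to i.i.d. Bernoulli$(v)$. By Pinsker's inequality, the two laws are within $C\epsilon$ in total variation.

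**Step 1.** This comparison and the Berry–Esseen theorem give $\mathbb P(S_m\ge\sigma\sqrt m)\ge c$ for small $\epsilon$. Also, $S_m$ is at most its martingale part. Therefore
$$\mathbb E(S_m)_+\ge c\sigma\sqrt m,\qquad \mathbb E(S_m)_+^2\le C\sigma^2m .$$

**Step 2.** Let $T$ be the length of this step, with $T=0$ if it is not reached. Condition on the past, with $S_m=h>0$. The drift per round lies in $[-3\mu,-\mu]$, and the step ends in $(-1,0]$. Optional stopping, first at $T\wedge k$ and then in the limit, gives
$$\frac h{3\mu}\le\mathbb ET\le\frac{h+1}\mu .$$
If $M$ is the martingale part of the increments in this step, then $\mu T\le h+1+M_T$. Thus $\mu^2\,\mathbb ET^2\le2(h+1)^2+C\sigma^2\,\mathbb ET$. Averaging over Step 1 yields $\mathbb ET\asymp\epsilon\kappa$ and $\mathbb ET^2\le C\kappa^2$.

**Step 3.** This step starts in $q^{-1}\mathbb Z\cap(-1,0]$. By the total variation comparison, Lemma 2.3 and (3), its conditional failure probability is at most
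$$C\epsilon+C\,\frac{q\mu}\epsilon\min\Big\{1,\frac1{\sigma\sqrt\ell}\Big\}\le C\epsilon .$$

Since $T\le\tau\le T+2m$, the first two claims follow. Finally,
$$\mathbb E[\tau\,\mathbf 1\{\text{the run fails}\}]\le2m+C\epsilon\,\mathbb ET\le C\epsilon^2\kappa .\qquad ∎$$

### A.3. Proof of Lemma 2.5

Regularity gives $R\mu\le x<1/2$, so $Q$ is an integer power of two. Consecutive Farey fractions of order $Q$ with denominators $b\le b'$ satisfy $b+b'>Q$ and are at distance $1/(bb')$ (Hardy and Wright, 1979, Theorems 28 and 30). In particular, $b'>Q/2$.

Every gap between consecutive fractions has length at most $1/Q$. If a gap meets the window, its endpoints are within $3\mu+\mu/\epsilon^2<R\mu$ of $x$, so they are not in $F$. Hence $b>B$, and the gap is shorter than $2/(BQ)=\mu/(4J)$. The window therefore contains at least $4J$ consecutive Farey fractions. Of any two neighbors, one has denominator above $Q/2$.

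Cells of equal length have disjoint windows. Cells of different lengths have disjoint ranges of denominators. ∎

### A.4. Proof of Theorem 2.2

Steps 1–4 analyze Algorithm 1 for an arbitrary predictable sequence of conditional means $\theta_t$. We treat the copy with $\theta_t\le1/2$, and take $n$ large given $\epsilon$ and $A$.

**Step 1: The cells that can be selected.** Children of regular cells are regular. A child's time scale $\kappa=x/\mu^2$ is at most $8$ times that of its regular parent. Call a maximal regular cell a *root*. Every $\theta\in[0,1/2)\setminus F$ lies in exactly one root.

The parent of a root is not regular. So a root of length $\mu$ lies within distance $3R\mu$ of some $r\in F\cap[0,1/2]$, and there are at most $6R$ such roots for each pair $(r,\mu)$. Call a root *relevant* if it contains some $\theta\ge A/n$ outside all zones. For a relevant root:

- if $r>0$, then $3R\mu\ge\rho$ and $\kappa\le\mu^{-2}$;
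- if $r=0$, then $3R\mu\ge A/n$ and $\kappa\le3R/\mu$.

Each zone has $\kappa\le n/A^2$. Let $K_0$ be the sum of $\kappa$ over all zones and relevant roots. Summing geometric series in $\mu$ gives $K_0\le CB^2R^3n/A$. Choose $A$ so that
$$K_0\le\epsilon^3n. \tag{5}$$

A selected cell is either a relevant root or the child of an exhausted cell. An exhausted cell with time scale $\kappa'$ has received at least $J\epsilon^2\kappa'$ rounds, so $8\kappa'\le\epsilon^2n$. Hence every selected cell satisfies
$$\kappa\le\epsilon^2n,\qquad\text{that is,}\qquad \mu\ge\sqrt{x/n}\,/\epsilon. \tag{6}$$

**Step 2: The family of intervals.** Let $\mathcal I$ consist of $I_0$, the zone intervals, the points owned by regular cells that satisfy (6) and meet $[A/n,1/2)$, and the reflections of all these.

For such a cell, $x+\mu>A/n$ and $\mu\le x$. Thus $x\ge A/(2n)$, and (6) gives $\mu\ge g$. So $\mathcal I$ is finite. The cell's points exceed $x+2\mu>A/n+g$, so they lie outside $I_0$. They are below $1/2$, because $1/2\in F$. The hypotheses of Lemma 2.4 hold for its runs, since $x\ge R\mu$, $x<v<\min\{2x,1/2\}$ and $q\mu\le\epsilon^2$.

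For a zone, the window contains at least $\rho q_*-1\ge L$ fractions $a/q_*$ with $a$ odd. Since $r(1-r)\ge1/(2B)$, we have $m\ge\epsilon^2\kappa\ge n/L$, so $L$ runs suffice. Moreover,
$$\frac{q_*\mu}{\sigma\sqrt{\ell_*}}\le\frac{4AL\sqrt{2B}}{\sqrt{\ell_*}}=\epsilon^2,$$
and the other hypotheses of Lemma 2.4 hold for large $n$. A zone interval has width at most
$$\frac{\ell_*}{q_*m}\le\ell_*n^{-3/2}.$$
The number of zone intervals depends only on $\epsilon$.

It remains to check disjointness. The points are distinct by Lemma 2.5. For large $n$, the zone windows and their reflections are disjoint, so the zone fractions are distinct multiples of $1/q_*$. The zone intervals lie in $[1/(2B),1-1/(2B)]$, away from the end intervals. A point of $\mathcal I$ in this range comes from a cell with $x\ge1/(4B)$, so by (6) its denominator is at most $2\sqrt{Bn}<q_*$. Thus each zone fraction is at distance at least $q_*^{-2}\ge c_\epsilon/n$ from every other fraction of the construction in this range. This exceeds $2\ell_*n^{-3/2}$ for large $n$, proving part 1.

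**Step 3: Uncovered rounds.** Let $M$ be the sum of $y_t-\theta_t$ over the rounds of $I_0$. Then $\mathbb EM^2\le A$. If $I_0$ is not self-consistent, then $M>gN(I_0)$. So $I_0$ contributes at most $\mathbb E|M|/g\le\sqrt2\,\epsilon n$ to $\mathbb EU$.

For the analysis, complete each run that is unfinished after round $n$ using auxiliary Bernoulli$(v-2\mu)$ outcomes. Rounds are assigned to runs before their outcomes are seen. Hence Lemma 2.4 applies to each run, conditionally on the history at its start.

Let $i$ range over the started runs, with completed lengths $\tau_i$ and time scales $\kappa_i$. Put
$$K=\mathbb E\sum_i\kappa_i<\infty,\qquad H=\sum_{i\text{ unfinished}}\tau_i .$$
Each zone or cell has at most one unfinished run. A selected cell that is not a root has an exhausted parent, which has started $J$ runs and has two children. Therefore
$$\sum_{i\text{ unfinished}}\kappa_i\le K_0+\frac{16}J\sum_i\kappa_i=K_0+2\epsilon^4\sum_i\kappa_i .$$
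Using $\tau_i\le\epsilon^{-2}\kappa_i+\epsilon^2\tau_i^2/\kappa_i$, Lemma 2.4 and (5), we get
$$\mathbb EH\le\epsilon n+C\epsilon^2K .$$
The finished runs occupy at most $n$ rounds, so
$$c\epsilon K\le\mathbb E\sum_i\tau_i\le n+\mathbb EH\le2n+C\epsilon^2K .$$
For small $\epsilon$ this gives $K\le Cn/\epsilon$.

An uncovered round outside $I_0$ belongs to an unfinished or failed run. The expected number of such rounds is at most $\mathbb EH+C\epsilon^2K\le C\epsilon n$. Adding the two copies and choosing $\epsilon$ to be a small multiple of $\delta$, we obtain $\mathbb EU\le\delta n/2$.

**Step 4: Accuracy.** Consider $D=\sum_t(v_t-\theta_t)^2$. Zones and end intervals contribute at most $C_\epsilon$. Cells with $\mu\le n^{-1/3}$ contribute at most $9n^{1/3}$. There are $O(n^{1/3})$ longer cells, and each of their $J$ runs contributes at most $C\mu^2\kappa\le C$ in expectation. Hence $\mathbb ED\le C_\delta n^{1/3}$.

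Expanding the squares and using $(p_t-\theta_t)^2\ge\frac12(p_t-v_t)^2-(v_t-\theta_t)^2$ gives $\mathrm{Reg}\le2D+Z$, where
$$Z=\sum_t\Big[2(p_t-v_t)(y_t-\theta_t)-\tfrac12(p_t-v_t)^2\Big].$$
Hoeffding's lemma gives $\mathbb E\exp(Z)\le1$, so $\mathbb EZ_+\le1$. Thus $\mathbb E\,\mathrm{Reg}_+\le C'_\delta n^{1/3}$ for some constant $C'_\delta$.

**Step 5: Unknown means.** Round each $p_t$ to the nearest multiple of $1/n$. This changes $\mathrm{Reg}$ by at most $1$. With forecasts restricted to $\mathcal I$, we have a finite zero-sum game with loss
$$\frac U{\delta n}+\frac{\mathrm{Reg}_+}{2C'_\delta n^{1/3}}.$$
Each mixed strategy of Nature determines $\theta_t$ as a function of the history and $p_t$. Against that strategy, Algorithm 1 has expected loss at most $1$. By the minimax theorem, a single randomized forecaster has expected loss at most $1$ against every strategy. Both terms of the loss are nonnegative, so parts 2 and 3 follow. ∎

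### A.5. Proof of Lemma 3.5

Suppose $\xi$ is added to an account with sum $M$ and size $N$. Conditionally on the past,
$$\mathbb E(M+\xi)^4\le M^4+6M^2+4|M|+1\le M^4+8M^2+3 .$$
If $N\ge1$, the expected increase in $M^4/N$ is at most
$$\frac{8M^2-M^4/N+3}{N+1}\le\frac{16N+3}{N+1}\le16 .$$
If $N=0$, it is at most $1$. Summing over the assigned terms proves the lemma. ∎

### A.6. Proof of Theorem 3.1

Put $\gamma=(1+n^{3/2}w)^{-1/2}$, and condition on the forecaster's randomness. Let the $i$th distinct announced interval read its outcomes from its own independent sequence of fair coins. This does not change the law of the game.

Condition on all sequences except the $i$th. This determines whether an $i$th interval $I$ is announced, and which interval it is. If it is announced, $\tau=N(I)\in[1,n]$ is a stopping time for the $i$th sequence.

Let $W_k$ be the sum of $2y-1$ over the first $k$ coins of this sequence. Call $k\in[1,n]$ a *success time* if $W_k/k\in2I-1$, and let $\mathcal E$ be the event that $\tau$ is not a success time. Since $\sum_IN(I)=n$, it suffices to show
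$$\mathbb E[\tau\mathbf 1_{\mathcal E}]\ge c\gamma\,\mathbb E\tau. \tag{7}$$
The small universal constants $c_0$ and $\mu_0$ are fixed in Case 3.

**Case 1: $1/2\in I$.** Since $2wn<1$, we have $\mathcal E=\{W_\tau\ne0\}$. By Wald's identity, Cauchy–Schwarz and Lemma 3.5,
$$\mathbb E\tau=\mathbb E[W_\tau^2\mathbf 1_{\mathcal E}]\le\big(16\,\mathbb E\tau\cdot\mathbb E[\tau\mathbf 1_{\mathcal E}]\big)^{1/2}.$$
This proves (7).

In the remaining cases we may assume by symmetry that $2I-1=[\mu,\mu+\omega]$ with $\mu>0$.

**Case 2: $\mu\ge\mu_0$.** Hoeffding's inequality gives $\mathbb E[\tau\mathbf 1_{\mathcal E^c}]\le\sum_kk\exp(-\mu_0^2k/2)\le C$. Also,
$$\mathbb E[\tau\mathbf 1_{\mathcal E}]\ge\mathbb P(W_k<\mu_0k\text{ for all }k\ge1)\ge c .$$
Together these prove (7).

**Case 3: $0<\mu<\mu_0$.** Now $I$ meets $[1/4,3/4]$, so $\omega\le2w$. We may assume $\omega n<1/4$ and $\mu\le1/6$. At a success time $k$, the value $j=W_k$ is a positive integer and
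$$k\in T_j:=[(j-\omega n)/\mu,\ j/\mu].$$
Each $T_j$ contains at most $b:=1+\omega n/\mu$ integers. Define checkpoints $u_j=\lfloor(j-\frac12)/\mu\rfloor$ for $j\ge1$.

*Claim. From any position at time $u_j$, the probability that there is no later success time is at least $c\gamma$.*

We first record a hitting estimate. The probability of visiting a given level during a block of at most $b$ consecutive times, starting at least $d$ steps ahead, is at most
$$C\sqrt{b/d}. \tag{8}$$
To see this, extend the block by $\lceil b\rceil$ steps. The expected number of visits in the extended block is at most $Cb/\sqrt d$. Given a visit in the original block, it is at least $c\sqrt b$.

To prove the claim, let $\eta$ be a small constant and put $s=\lceil\eta^2/(\mu^2b)\rceil$. Then
$$\mu s\ge\frac{\eta^2}{\mu_0+2c_0},$$
which is as large as we wish once $\mu_0$ and $c_0$ are small relative to $\eta$. Put $Z_k=W_k-\mu k$, so that every success time has $Z_k\in[0,1)$. Let $\zeta$ be the first $k\ge u_j$ with $Z_k\le\sqrt s$, continuing the walk beyond $n$ if needed. If $\zeta>u_j$, then $Z_\zeta\ge\sqrt s-2$. So there is no success time in $(u_j,\zeta]$.

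We bound the conditional probability of a success time in $(\zeta,\zeta+s]$ in two parts.

- *The first $1/(4\mu)$ steps.* If $\zeta=u_j$, these steps meet no $T_i$. If $\zeta>u_j$, success requires $W$ to fall by at least $\sqrt s-4$. By Kolmogorov's inequality, this has probability at most $1/(\mu s)$.
- *The remaining steps.* They meet at most $\mu s+2$ of the sets $T_i$. The $h$th nonempty intersection begins at least $h/(4\mu)$ steps after $\zeta$. By (8), the probability is at most
$$\sum_{h\le\mu s+2}C\sqrt{b\mu/h}\le C\mu\sqrt{bs}\le C\eta .$$

On the other hand, $\mathbb P(W_{\zeta+s}-W_\zeta\le-2\sqrt s)\ge c_1$ for a universal $c_1>0$ and large $s$. Choose $\eta$, and then $\mu_0$ and $c_0$, so that the two bounds above sum to at most $c_1/2$. With probability at least $c_1/2$, there is then no success time in $(u_j,\zeta+s]$ and $Z_{\zeta+s}\le-\sqrt s$.

From such a position, $Z$ stays negative for $n$ further steps with probability at least $c\min\{1,\sqrt{s/n}\}$, by the reflection principle. It stays negative forever with probability at least $1-\exp(-2\mu\sqrt s)$, because $\exp(2\mu Z_k)$ is a supermartingale. The larger of these bounds is at least $c\min\{1,\sqrt{s\nu}\}$, where $\nu=\max\{\mu^2,1/n\}$. Since $\mu/\sqrt n\le\nu$,
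$$s\nu\ge\frac{\eta^2\nu}{\mu^2+\mu\omega n}\ge\frac{\eta^2}{1+2n^{3/2}w}.$$
This proves the claim.

Finally, put $u_0=0$ and
$$\underline\tau=\sum_{j\ge1}(u_j-u_{j-1})\mathbf 1\{\tau>u_j\}\le\tau .$$
The event $\{\tau>u_j\}$ is determined at time $u_j$. Applying the claim to each term gives
$$\mathbb E[\tau\mathbf 1_{\mathcal E}]\ge\mathbb E[\underline\tau\mathbf 1_{\mathcal E}]\ge c\gamma\,\mathbb E\underline\tau .$$
On $\mathcal E^c$ we have $\tau\in T_j$ for some $j$, so $\underline\tau\ge u_j\ge j/(3\mu)\ge\tau/3$. Thus $\mathbb E[\tau\mathbf 1_{\mathcal E}]\ge c\gamma\,\mathbb E[\tau\mathbf 1_{\mathcal E^c}]$, which implies (7). ∎

### A.7. Proof of Proposition 3.3

Take $p_t=0$. Nature plays $y_t=1$ in the first $k$ rounds in which $\mathbb P(0\in I_t\mid\text{past})\ge1/2$, and plays $0$ otherwise. Let $\mathbb Q$ be the law of the game obtained by conditioning the forecaster's move on $0\in I_t$ in each round where Nature plays $1$. Then $\mathbb P\ge2^{-k}\mathbb Q$ as measures.

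Under $\mathbb Q$, every announced interval not containing $0$ has frequency $0$, so it is not self-consistent. By disjointness, all the ones fall in a single interval containing $0$. If $k$ ones are played, its frequency is at least $k/n$, so it fails too and $U=n$. In either case,
$$U\ge\sum_t\mathbf 1\{0\notin I_t,\text{ or }k\text{ ones were played before round }t\}.$$
In each round where Nature plays $0$, the summand has conditional mean at least $1/2$. There are at least $n-k$ such rounds. Hence $\mathbb E_{\mathbb Q}U\ge(n-k)/2$. ∎

### A.8. Proof of Theorem 3.4

Put $\alpha=\mathbb EU/n$, $\Delta=n^{-2/3}\sum_t\mathbb Ed_t$, $K=\lceil n^{2/3}\rceil$ and $d_0=n^{-1/3}/16$. Call an announced interval *large* if $N(I)>K$, and let $V$ be the number of rounds in large intervals.

Apply a Chernoff bound to the $O(n^{1/3})$ windows of length $4d_0$ that start at multiples of $2d_0$. With probability $1-o(1)$, no window of length $2d_0$ contains more than $K/2$ of the $p_t$. On this event, at least half the rounds of each large interval have $d_t>d_0$. Therefore
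$$\mathbb EV\le\frac2{d_0}\sum_t\mathbb Ed_t+o(n)=32\Delta n+o(n).$$

Let $M_I$ be the sum of $y_t-p_t$ over the first $N'_I=\min\{N(I),K\}$ rounds of $I$. Summing conditional variances, and applying Lemma 3.5, gives
$$\mathbb E\sum_IM_I^2\ge\frac n6-\frac{\mathbb EV}4,\qquad \mathbb E\sum_I\frac{M_I^4}{N_I'}\le16n .$$
By Cauchy–Schwarz, the intervals that are large or not self-consistent contribute at most $4\sqrt{n\,\mathbb E(U+V)}$ to $\mathbb E\sum_IM_I^2$.

For every other interval, $M_I=\sum_{t:I_t=I}(\bar y(I)-p_t)$ with $\bar y(I)\in I$, so $|M_I|\le\sum_{t:I_t=I}d_t$. By Hölder's inequality, these intervals contribute at most
$$\Big(\sum_t\mathbb Ed_t\Big)^{2/3}\Big(\mathbb E\sum_IM_I^4\Big)^{1/3}\le(\Delta n^{2/3})^{2/3}(16Kn)^{1/3}\le C\Delta^{2/3}n .$$
Combining the bounds,
$$\frac16\le8\Delta+4\sqrt{\alpha+32\Delta}+C\Delta^{2/3}+o(1),$$
where the last term is uniform over forecasters. Hence $\alpha+\Delta\ge c$ for all large $n$. ∎
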